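\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Bin}{\mathsf{Bin}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Nearly Tight Bounds for Differentially Private\\ Multiple Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ private records with $d$ binary attributes, we want to separate the attributes whose mean is at least $\tau$ from those whose mean is at most $\tau'$, where $\frac18\le\tau'<\tau\le\frac78$. Steinke and Ullman proved that $\Omega(\sqrt k\log d)$ samples are needed when at most $k$ means reach $\tau$. We show that the same hypothesis forces $\Omega(\sqrt d)$ samples, even for $k=1$, under $(1,1/(40n))$-differential privacy.

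This is one case of a general characterization. Suppose that, for each $\ell>k$, the $\ell$-th largest mean is promised to lie more than $\Delta_\ell$ below $\tau$, and put $\Delta_\ell=\tau-\tau'$ for $\ell>d$. For empirical means, the sample complexity under $(\eps,\delta)$-differential privacy is
\[
\Theta\Bigg(\frac{\sqrt{\log(1/\delta)}}{\eps}\Big(\sum_{\ell>k}\frac{\Delta_\ell^2}{\ell^2}\Big)^{-1/2}\Bigg),
\]
provided that $\eps\le1$, $\delta\le(40n)^{-2}$, and $k$ is at least a large constant times $\log(1/\delta)(\log\log(1/\delta))^4$. For population means of product distributions, with $\eps\le1$ and $\delta\le1/(40n)$, we determine the sample complexity for all $k$ and all gaps up to a factor of $\tilde O(\log(1/\delta))$. The upper bounds are attained by one algorithm that is told neither $k$ nor the gaps.

The lower bounds come from a fingerprinting inequality phrased as an electrical resistance. The algorithm comes from Hardy's inequality.
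\end{abstract}

\section{Introduction}

This paper asks how much data is needed to test many hypotheses under differential privacy \cite{DMNS06}, and which sparsity assumptions reduce that amount.

We use the formulation of Steinke and Ullman \cite{SU17}. A dataset $X$ consists of $n$ independent samples from a distribution on $\zo^d$ with mean $p$. There are two thresholds, and throughout we assume $\frac18\le\tau'<\tau\le\frac78$ and write $\alpha=\tau-\tau'$. (The thresholds in \cite{SU17} are $\frac{11}{16}$ and $\frac78$.) An algorithm $M$ with output in $\zo^d$ is \emph{accurate} for the distribution if, for every coordinate $j$,
\begin{equation}\label{eq:acc}
p^j\le\tau'\ \Longrightarrow\ \P[M(X)^j=1]\le\tfrac13,
\qquad
p^j\ge\tau\ \Longrightarrow\ \P[M(X)^j=1]\ge\tfrac23 .
\end{equation}
For constant $\alpha$, a constant number of samples suffices without privacy. With privacy, adding noise to every empirical mean takes about $\sqrt d$ samples.

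One hopes to do better when only $k\ll d$ coordinates are large. The sparse vector technique \cite{DNRRV09} uses about $\sqrt k\log d$ samples, and Theorem~2 of \cite{SU17} gives an $\Omega(\sqrt k\log d)$ lower bound, which is presented there as matching. However, the two bounds count different things. In the upper bound, $k$ limits the number of means above $\tau'$. In the lower bound, $k$ limits the number of means that reach $\tau$. Our first result covers both promises and every level between them. To state it, let
\[
L=\log(1/\delta),\qquad \kappa=\lceil L\log^4L\rceil,\qquad \Lambda=\sqrt{L\lceil\kappa/k\rceil}.
\]
Thus $\Lambda=\sqrt L$ when $k\ge\kappa$, and $\Lambda=O(L\log^2L)$ for all $k$.

\begin{thm}\label{thm:one}
Treat $\tau',\tau$ as constants. Let $1\le k\le d$, $0\le\Delta\le\alpha$ and $0<\eps\le1$. Suppose $M$ is $(\eps,1/(40n))$-differentially private and is accurate for every product distribution with $|\{j:p^j\ge\tau-\Delta\}|\le k$. Then
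\[
n=\Omega\left(\min\left\{\frac{\sqrt d}{\eps},\ \frac{\sqrt k}{\eps\Delta}+\frac{\log d}{\Delta^2}\right\}\right).
\]
Conversely, for $0<\delta\le e^{-3}$, a constant times this expression, with $\eps/\Lambda$ in place of $\eps$, suffices for an $(\eps,\delta)$-differentially private algorithm. That algorithm has false positive probability at most $k/(16d)$ and false negative probability at most $1/16$ on each coordinate.
\end{thm}

At $\Delta=0$ the promise is the one in \cite[Theorem~2]{SU17}, and \eqref{eq:acc} is weaker than the accuracy required there. So that lower bound improves from $\sqrt k\log d$ to $\sqrt d$, and no further apart from the dependence on $\delta$. At $\Delta=\alpha$, the terms $\sqrt k$ and $\log d$ add instead of multiplying. The product $\sqrt k\log d$ is therefore not the rate under either promise. The top-$k$ selection bound of \cite{SU17} concerns a different problem and is unaffected.

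\subsubsection*{General Promises}

Theorem~\ref{thm:one} suggests that the cost of privacy depends on how the coordinates crowd together below $\tau$. To measure this, we allow a separate bound on the number of coordinates above every level between $\tau'$ and $\tau$.

A \emph{promise} consists of an integer $1\le k\le d$ and a sequence of gaps
\[
0=\Delta_1=\dots=\Delta_k\le\Delta_{k+1}\le\dots\le\Delta_d\le\alpha,
\qquad \Delta_\ell=\alpha\ \text{ for }\ell>d .
\]
A vector $p$ \emph{satisfies} the promise if its $\ell$-th largest entry is less than $\tau-\Delta_\ell$ for all $k<\ell\le d$. Define
\[
H(m)=\Big(\sum_{\ell>m}\frac{\Delta_\ell^2}{\ell^2}\Big)^{1/2},\qquad
K(n)=\Big\lceil\max_{1\le m\le d}m\,e^{-n\Delta_m^2}\Big\rceil,
\]
\[
n_0(\eps)=\min\{n\in\mathbb N:\ \eps\, n\, H(K(n))\ge1\}.
\]
Roughly, $K(n)$ is the number of coordinates that $n$ samples fail to separate from $\tau$, and $H$ adds up the usable gaps of the rest.

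We also consider the \emph{empirical} problem. There the input is any fixed dataset $x$ whose mean $\bar x$ satisfies the promise, and \eqref{eq:acc} must hold with $\bar x$ in place of $p$.

\begin{thm}\label{thm:two}
Let $0<\eps\le1$ and $0<\delta\le e^{-3}$. For every promise, the following hold for $(\eps,\delta)$-differentially private algorithms, with absolute constants.
\begin{enumerate}
\item \emph{(Population.)} If $\delta\le1/(40n)$, accuracy for all product distributions satisfying the promise requires $n=\Omega(n_0(\eps))$. Accuracy for all distributions satisfying it is possible with $n=O(n_0(\eps/\Lambda)+1/\alpha^2)$.
\item \emph{(Empirical.)} Let $k\ge CL\log^4L$ for a large enough constant $C$. If $\delta\le(40n)^{-2}$, accuracy requires $n=\Omega\big(\sqrt L/(\eps H(k))\big)$. With $n=O\big(\sqrt L/(\eps H(k))\big)$, it is possible to make no errors at all.
\end{enumerate}
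In both parts the algorithm is given only the dataset and $\tau',\tau,\eps,\delta$.
\end{thm}

The term $1/\alpha^2$ is needed even without privacy, and $n_0(\eps/\Lambda)\le\lceil\Lambda\rceil n_0(\eps)$. So the first part is tight up to a factor $O(\Lambda)$; we do not close this gap. The second part is tight up to a constant. In its range of parameters it shows that knowing the promise is worth at most a constant factor, and so is tolerating errors. The problem with $k$ unspecified was set aside in a footnote of \cite{SU17}.

\subsubsection*{Application to Margin Conditions}

Fix $a>0$ and take $\Delta_\ell=\alpha(\ell/d)^a$ for $k<\ell\le d$. Then $H(k)^2=\alpha^2d^{-2a}\sum_{k<\ell\le d}\ell^{2a-2}+\Theta(\alpha^2/d)$. Under the conditions of Theorem~\ref{thm:two}(2), the empirical sample complexity is
\[
\Theta_a\Big(\frac{\sqrt L}{\eps\alpha}\Big)\cdot
\begin{cases}
d^{\,a}k^{1/2-a}&a<1/2,\\
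\sqrt{d/\log(ed/k)}&a=1/2,\\
\sqrt d&a>1/2.
\end{cases}
\]
At $a=1/2$, a promise about any single rank $\ell$ leaves the last factor at $\sqrt d$. The logarithmic saving comes only from using all ranks together.

\subsection{Techniques}

All of our lower bounds follow from one inequality. Given a distribution $\pi$ on $\{0,\dots,n\}$, a \emph{$\pi$-column} is a random vector in $\zo^n$ whose sum has law $\pi$ and which is uniformly random given its sum. Given two further distributions $\nu_0,\nu_1$ on $\{0,\dots,n\}$, set
\begin{equation}\label{eq:abw}
a_s=\frac{s+1}{n}\pi(s+1),\qquad b_s=\frac{n-s}{n}\pi(s),\qquad w(s)=\sum_{t>s}\big(\nu_1(t)-\nu_0(t)\big),
\end{equation}
and define the \emph{resistance}
\[
R=R(w)=\frac1d\sum_{s=0}^{n-1}w(s)^2\Big(\frac1{a_s}+\frac1{b_s}\Big).
\]
Terms with $w(s)=0$ are omitted, and $R=\infty$ if a remaining denominator vanishes.

\begin{thm}[Main Lower Bound]\label{thm:main}
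Let $X\in\zo^{n\times d}$ consist of $d$ independent $\pi$-columns. For $b\in\zo$, let $X[j,b]$ be $X$ with column $j$ replaced by an independent $\nu_b$-column. Let $M:\zo^{n\times d}\to[0,1]^d$ be $(\eps,\delta)$-differentially private, and suppose that
\[
\E\big[M(X[j,1])^j\big]-\E\big[M(X[j,0])^j\big]\ge\gamma>0\qquad\text{for all }j,
\]
where $\delta\le\gamma/(8n)$. Then $R\ge\gamma^2/(4\sinh^2\eps)$. If $\nu_0$ and $\nu_1$ are point masses, then also $R\ge\gamma^2/(16\max\{\eps,1\})$.
\end{thm}

Think of the possible sums as the vertices of a path. Away from the ends, the conductance at $s$ is about $d\pi(s)$, the expected number of columns with sum $s$. The theorem says that a private algorithm can respond differently to two sums only if the resistance between them is large.

\subsubsection*{Overview of the Analysis}

To prove Theorem~\ref{thm:main}, we correlate the output with each row, weighting an entry according to the sum of the other entries in its column. Accuracy makes the average correlation at least $\gamma d$. For $\eps\le1$, privacy limits it to about $\eps d\sqrt R$.

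To apply the theorem, we spread about $2^i$ columns over the gaps between $\Delta_{2^i}$ and $\Delta_{2^{i+1}}$, for every $i$. This respects the promise. The $i$-th stretch of the path has resistance $O(n^2\Delta_{2^{i+1}}^2/2^i)$, and resistances in series add, which produces $n^2H^2$. In the population problem, sampling noise also carries some columns above the level that the promise allows for their means. These columns conduct as well, which produces $K(n)$.

The algorithm gives each coordinate a score, essentially the value of $n^2H^2$ computed from the gaps observed beneath that coordinate, and caps the score. One row can move all $d$ counts. Hardy's inequality shows that the vector of capped scores nevertheless has $\ell_2$ sensitivity independent of $d$. We then round the scores to bits.

\subsection{Relationship to Previous Lower Bounds and Algorithms}

The closest earlier work is \cite{SU17}, and our proof has the same outline as theirs and as other fingerprinting arguments \cite{BUV14,DSSUV15}. The case $\Delta=0$ of Theorem~\ref{thm:one} can also be obtained from those arguments, once one chooses a prior supported just below $\tau$. The general formulas are our main contribution. Fingerprinting has been extended to many other distributions \cite{KMS22,CWZ23,LT25}, and scores based on column tallies appear in traitor tracing \cite{Sko15}. Working with column sums lets us use priors with atoms and test means outside the support of the prior. We obtain the factor $\sqrt{\log(1/\delta)}$ by the row-copying reduction of \cite{SU16}. The lower bounds for top-$k$ selection in \cite{BU17,SU17}, and the recent one in \cite{Mem27}, depend only logarithmically on $d$.

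It is known that a gap below the leading items can remove $d$ from the cost of privacy. This underlies the large margin mechanism \cite{CHS14}, the limited domain algorithm of Durfee and Rogers \cite{DR19}, and the adaptive choice of $k$ in \cite{ZW22}. So the additive upper bound at $\Delta=\alpha$ is in the spirit of known results, and we take from \cite{DR19} the idea of comparing counts with an order statistic. Those algorithms work with one rank, fixed or privately selected, whereas ours combines all ranks. Our rounding step uses the doubly exponential tails of Dagan and Kur \cite{DK22}. We give a proof because we need a version for $\ell_2$ sensitivity that does not depend on the dimension. Private false discovery rate control \cite{DSZ15} and private support recovery \cite{GC26} are related tasks with different accuracy criteria.

\section{Preliminaries}

\subsection{Notational Conventions}

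Subscripts index rows and superscripts index columns. We write $y^{(\ell)}$ for the $\ell$-th largest entry of a vector $y$, and $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. We set $\Delta_\infty=\alpha$.

\subsection{Differential Privacy}

\begin{defn}[\cite{DMNS06}]
An algorithm $M$ is $(\eps,\delta)$-differentially private if $\P[M(x)\in S]\le e^\eps\,\P[M(x')\in S]+\delta$ for all events $S$ and all datasets $x,x'$ that differ in at most one row.
\end{defn}

Integrating over level sets shows that, for such $x,x'$ and any function $h$ with values in $[0,W]$,
\begin{equation}\label{eq:dp}
\E[h(M(x))]\le e^\eps\,\E[h(M(x'))]+\delta W .
\end{equation}
Iterating the definition shows that datasets differing in $G$ rows satisfy it with parameters $(G\eps,Ge^{G\eps}\delta)$. This is called group privacy.

\subsection{Gap Sequences}

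Both $H$ and $K$ are nonincreasing, and $k\le K(n)\le d$. In particular $H(K(n))$ is positive and nondecreasing in $n$.

\begin{lem}\label{lem:H}
For all integers $m,b\ge1$,
\[
H(bm)^2\ge\frac{H(m)^2}{b}
\qquad\text{and}\qquad
\sum_{i\ge0}\frac{\Delta_{2^im}^2}{2^im}\le4H(m)^2 .
\]
\end{lem}
\begin{proof}
For $r>m$, each of the $b$ indices $\ell\in(b(r-1),br]$ is at least $r$, so $\Delta_\ell/\ell\ge\Delta_r/(br)$. Squaring and summing gives the first claim. The indices in $(2^im,2^{i+1}m]$ contribute at least $\Delta_{2^im}^2/(4\cdot2^im)$ to $H(m)^2$, which gives the second.
\end{proof}

The next lemma lets us satisfy a promise with independent columns.

\begin{lem}\label{lem:labels}
Fix a coordinate $j$. Give every other coordinate an independent label $J\in\mathbb N\cup\{\infty\}$ with $\P[J\le r]\le r/(40d)$ for all $r\ge1$. With probability at least $9/10$, the labels have the following property. If $p\in[0,1]^d$ and each coordinate with a label $J>k$ has value less than $\tau-\Delta_J$, then $p$ satisfies the promise, whatever the value of $p^j$.
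\end{lem}
\begin{proof}
The probability that, for some $r\ge1$, at least $r$ labels are at most $r$ is bounded by
\[
\sum_{r\ge1}\binom dr\Big(\frac r{40d}\Big)^r\le\sum_{r\ge1}\Big(\frac e{40}\Big)^r<\frac1{10}.
\]
Suppose this does not happen, and let $\ell>k$. A coordinate other than $j$ with value at least $\tau-\Delta_\ell$ has label at most $\ell-1$. There are at most $\ell-2$ of these. Together with $j$ they number at most $\ell-1$, so $p^{(\ell)}<\tau-\Delta_\ell$.
\end{proof}

\section{Proof of the Main Lower Bound (Theorem~\ref{thm:main})}

We may assume $R<\infty$. Since $\gamma>0$, we have $\nu_0\neq\nu_1$ and so $R>0$. Also $\gamma\le1$.

Let $T_i^j$ be the sum of column $j$ without row $i$. The quantities in \eqref{eq:abw} are
\[
a_s=\P[T_i^j=s,\ X_i^j=1],\qquad b_s=\P[T_i^j=s,\ X_i^j=0].
\]
Writing $T=T_i^j$, define
\[
\xi_i^j=\begin{cases}\phantom{-}w(T)/a_T&\text{if }X_i^j=1,\\-w(T)/b_T&\text{if }X_i^j=0,\end{cases}
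\qquad\qquad
Z_i=\sum_{j=1}^dM(X)^j\,\xi_i^j .
\]
Condition on all rows other than row $i$. The entries of row $i$ are then independent, and the law of $X_i^j$ depends only on $T_i^j$. Since $a_s,b_s>0$ whenever $w(s)\ne0$, the variables $\xi_i^1,\dots,\xi_i^d$ are conditionally independent with conditional mean zero. Unconditionally,
\begin{equation}\label{eq:moments}
\E\big[(\xi_i^j)^2\big]=dR,\qquad \E|\xi_i^j|=2\sum_{s=0}^{n-1}|w(s)|\le2n .
\end{equation}

\subsection{Upper Bound via Privacy}

\begin{lem}\label{lem:privacy}
For every $i$, we have $\E[Z_i]\le d\big(\sinh(\eps)\sqrt R+4n\delta\big)$. If $\nu_0,\nu_1$ are point masses and $z=\gamma^2/(16R)$, then also
\[
\E[Z_i]\le d\Big(\frac\gamma2+\frac{\gamma\, e^{\eps-z}}{4z}+2n\delta\Big).
\]
\end{lem}
\begin{proof}
Let $X'$ be $X$ with row $i$ set to zero, and put
\[
Z'=\sum_jM(X')^j\xi_i^j,\qquad W=\sum_j|\xi_i^j| .
\]
Given the other rows, $M(X')$ is independent of row $i$. Hence $\E[Z']=0$, and \eqref{eq:moments} gives $\E[Z'^2]\le d^2R$ and $\E[W]\le2nd$.

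For fixed $X$, both $\langle y,\xi_i\rangle_+$ and $\langle y,\xi_i\rangle_-$ lie in $[0,W]$ for all $y\in[0,1]^d$. Applying \eqref{eq:dp} and averaging over $X$ gives
\[
\E[(Z_i)_+]\le e^\eps\,\E[Z'_+]+2nd\delta,\qquad
\E[(Z_i)_-]\ge e^{-\eps}\,\E[Z'_-]-2nd\delta .
\]
The first claim follows because $\E[Z'_+]=\E[Z'_-]\le d\sqrt R/2$.

For point masses, $w$ takes values in $\{0,\pm1\}$, so $|\xi_i^j|\le dR$. Set $\lambda=\gamma/(4dR)$. We use $e^u\le1+u+u^2$ for $|u|\le1$, first conditioning on the other rows and on $M(X')$, and then using the independence of the columns:
\[
\E\big[e^{\lambda Z'}\big]\le\E\prod_j\Big(1+\lambda^2\,\E\big[(\xi_i^j)^2\,\big|\,T_i^j\big]\Big)=(1+\lambda^2dR)^d\le e^z .
\]
Let $t=\gamma d/2$, so that $\lambda t=2z$ and $1/\lambda=\gamma d/(4z)$. Since $u_+\le e^{\lambda u}/\lambda$, we get $\E[(Z'-t)_+]\le\gamma d\,e^{-z}/(4z)$. Finally, \eqref{eq:dp} gives
\[
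\E[Z_i]\le t+\E[(Z_i-t)_+]\le t+e^\eps\,\E[(Z'-t)_+]+2nd\delta .\qedhere
\]
\end{proof}

\subsection{Lower Bound via Accuracy}

\begin{lem}\label{lem:accuracy}
$\sum_{i=1}^n\E[Z_i]\ge\gamma nd$.
\end{lem}
\begin{proof}
Suppose column $j$ has sum $s$. Each of its $s$ ones has $T_i^j=s-1$, and each of its $n-s$ zeros has $T_i^j=s$. Using \eqref{eq:abw} and $w(-1)=w(n)=0$,
\[
\sum_{i=1}^n\xi_i^j=n\,\frac{w(s-1)-w(s)}{\pi(s)}=n\,\frac{\nu_1(s)-\nu_0(s)}{\pi(s)} .
\]
If $\pi(s)=0$, then $R<\infty$ forces $w(s-1)=w(s)=0$, and so $\nu_1(s)=\nu_0(s)$.

Let $g_j(s)$ be the expectation of the $j$-th output when column $j$ is uniformly random with sum $s$ and the others are independent $\pi$-columns. Then
\[
\E\Big[M(X)^j\sum_i\xi_i^j\Big]=n\sum_sg_j(s)\big(\nu_1(s)-\nu_0(s)\big)\ge n\gamma .
\]
Now sum over $j$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
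Lemmas~\ref{lem:privacy} and~\ref{lem:accuracy}, with $\delta\le\gamma/(8n)$, give $\gamma\le\sinh(\eps)\sqrt R+\gamma/2$. This is the first bound. For point masses they give $\gamma\le\frac34\gamma+\gamma e^{\eps-z}/(4z)$, that is, $z\le e^{\eps-z}$. This fails if $z>\max\{\eps,1\}$, which proves the second bound.
\end{proof}

\section{Using the Lower Bound}

\subsection{Application to Population Means}

Generate a column by drawing a mean $P$ from a prior and then drawing $n$ independent bits with that mean. This is a $\pi$-column for a mixture of binomials $\pi$. If $f_p$ denotes the probability mass function of $\Bin(n-1,p)$, then
\[
a_s=\E[Pf_P(s)],\qquad b_s=\E[(1-P)f_P(s)] .
\]
For an interval $I$, let $w_I(s)=n\int_If_p(s)\,dp$. We take $\nu_0=\Bin(n,\tau')$ and $\nu_1=\Bin(n,\tau)$. Since $\frac{d}{dp}\P[\Bin(n,p)>s]=nf_p(s)$, we have $w=w_{[\tau',\tau]}$.

An interval has low resistance if the prior has mass throughout it, or if the prior has an atom that is statistically close to it.

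\begin{lem}\label{lem:mixture}
Let $I\subseteq[\frac18,\frac78]$ be an interval.
\begin{enumerate}
\item If the prior dominates the measure $\mu(p)\,dp$ on $I$, where $\mu>0$, then
\[
R(w_I)\le\frac{10n^2}{d}\int_I\frac{dp}{\mu(p)} .
\]
\item If $\P[P=\sigma]\ge q>0$ for some $\sigma\in[\frac18,\frac78]$, then
\[
R(w_I)\le\frac{10n^2|I|^2}{dq}\,\sup_{p\in I}e^{10n(p-\sigma)^2} .
\]
\end{enumerate}
\end{lem}
\begin{proof}
On $[\frac18,\frac78]$ we have $\frac1p+\frac1{1-p}=\frac1{p(1-p)}\le10$. For the first part, Cauchy--Schwarz gives
\[
w_I(s)^2\le n^2a_s\int_I\frac{f_p(s)}{p\,\mu(p)}\,dp,\qquad
w_I(s)^2\le n^2b_s\int_I\frac{f_p(s)}{(1-p)\,\mu(p)}\,dp .
\]
Divide by $a_s$ and $b_s$ respectively, and sum over $s$.

For the second part, $1/a_s+1/b_s\le10/(qf_\sigma(s))$ and $w_I(s)^2\le n^2|I|\int_If_p(s)^2\,dp$. The claim follows from
\[
\sum_s\frac{f_p(s)^2}{f_\sigma(s)}=\Big(1+\frac{(p-\sigma)^2}{\sigma(1-\sigma)}\Big)^{n-1}\le e^{10n(p-\sigma)^2}.\qedhere
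\]
\end{proof}

\begin{cor}\label{cor:poplb}
Let $\eps\le1$. If $M$ is $(\eps,1/(40n))$-differentially private and is accurate for every product distribution satisfying the promise, then $n\ge n_0(\eps)/2400$.
\end{cor}
\begin{proof}
Let $K=K(10n)$, and let $m$ attain the maximum in its definition. That maximum lies between $1$ and $m$, so
\[
m\ge K\qquad\text{and}\qquad me^{-10n\Delta_m^2}\ge K/2 .
\]
Put $K_i=2^iK$. Each column independently draws a label $J$ and a mean $P$ as follows.
\begin{itemize}
\item For each $i\ge0$ with $K_i\le d$: with probability $K_i/(160d)$, let $J=K_i$ and let $P$ be uniform on $I_i=[\tau-\Delta_{K_{i+1}},\,\tau-\Delta_{K_i}]$.
\item With probability $m/(80d)$, let $J=m$ and $P=\tau-\Delta_m$.
\item Otherwise, let $J=\infty$ and $P=0$.
\end{itemize}
Then $\P[J\le r]\le r/(40d)$ for all $r$, and always $P\le\tau-\Delta_J$.

Fix $j$, and condition on the labels and means of the other columns. On the event of Lemma~\ref{lem:labels}, changing $p^j$ from $\tau'$ to $\tau$ raises $\P[M(X)^j=1]$ by at least $1/3$. (To meet the strict inequality in that lemma, multiply the other means by $1-\eta$ and let $\eta\downarrow0$. Acceptance probabilities are polynomials in $p$.) Off this event the change is at least $-1$. So Theorem~\ref{thm:main} applies with $\gamma=\frac9{10}\cdot\frac13-\frac1{10}=\frac15$. As $\sinh\eps\le1.2\eps$, it gives $\sqrt R\ge1/(12\eps)$.

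Now write $w=w_1+w_2$, where $w_1=w_{[\tau',\tau-\Delta_K]}$ and $w_2=w_{[\tau-\Delta_K,\tau]}$. The intervals $I_i$ tile $[\tau',\tau-\Delta_K]$, because $\Delta_\ell=\alpha$ for $\ell>d$. By Lemmas~\ref{lem:mixture} and~\ref{lem:H},
\begin{align*}
R(w_1)&\le1600n^2\sum_i\frac{\Delta_{K_{i+1}}^2}{K_i}\le12800\,n^2H(K)^2,\\
R(w_2)&\le\frac{800n^2\Delta_K^2}{m}\,e^{10n\Delta_m^2}\le\frac{1600n^2\Delta_K^2}{K}\le6400\,n^2H(K)^2 .
\end{align*}
Hence $R\le2R(w_1)+2R(w_2)\le(200nH(K))^2$. Comparing the two bounds on $R$,
\[
1\le2400\,\eps n\,H(K(10n))\le\eps\cdot2400n\cdot H(K(2400n)),
\]
which means $n_0(\eps)\le2400n$.
\end{proof}

\paragraph{The beta prior.}
The formal version of the testing bound in \cite[Corollary~14]{SU17} uses $\tau'=\frac{11}{16}$, $\tau=\frac78$, $d\ge16k\ge32$, and $(1,1/(8nd))$-differential privacy. It draws the means from $\mathsf{Beta}(\beta,\beta)$ with $\beta=1+\frac12\log\frac d{16k}$. Its conclusion improves to a polynomial in $d$ even if accuracy on coordinate $j$ is required only on average over the other means. Indeed, the beta density is at least $(4p(1-p))^{\beta-1}$, and on $[\tau',\tau]$ this is at least $e^{-(\beta-1)}=\sqrt{16k/d}$. Lemma~\ref{lem:mixture} gives $R=O(n^2/\sqrt{kd})$, so Theorem~\ref{thm:main} with $\gamma=1/3$ gives $n=\Omega((kd)^{1/4})$.

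\subsection{Application to Empirical Means}

\begin{cor}\label{cor:emplb}
There are absolute constants $c,C$ such that the following holds. Let $\eps\le1$, $0<\delta\le(40n)^{-2}$ and $k\ge CL$. If $M$ is $(\eps,\delta)$-differentially private and is accurate for the empirical problem, then $n\ge c\sqrt L/(\eps H(k))$.
\end{cor}
\begin{proof}
Note that $L\ge2$. Set
\[
G=\min\big\{\lfloor L/(2\eps)\rfloor,\ \max\{1,\lfloor n/16\rfloor\}\big\},\qquad u=n/G,\qquad N=\lfloor u\rfloor .
\]
Let $M'$ take $N$ rows, copy each $G$ times, pad with zero rows to size $n$, and run $M$. A column with sum $s$ becomes a column with mean $s/u$. By group privacy, $M'$ is $(L/2,G\sqrt\delta)$-differentially private, and $G\sqrt\delta\le1/(40N)$.

Put $K_i=2^ik$, and let $i^*\ge1$ be the first index with $K_{i^*}>d$. Define
\[
t_0=\lceil\tau u\rceil,\qquad t_i=\lceil(\tau-\Delta_{K_i})u\rceil-1\quad(1\le i\le i^*).
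\]
Either $G=1$ and $u=N$, or $u\ge16$. In both cases $0\le t_{i^*}<t_0\le N$. Every integer $s$ with $t_{i^*}\le s<t_0$ satisfies $\tau'u\le s+1$ and $s<\tau u$, and therefore
\begin{equation}\label{eq:middle}
s+1\ge N/8,\qquad N-s\ge N/16 .
\end{equation}

Each column independently draws a label and a sum. For each $i<i^*$, with probability $K_i/(80d)$ the label is $K_i$ and the sum is uniform on $\{t_{i+1},\dots,t_i\}$. Otherwise the label is $\infty$ and the sum is $0$. Then $\P[J\le r]\le r/(40d)$, and a column with label $J>k$ has mean less than $\tau-\Delta_J$ after copying.

Let $\nu_1$ and $\nu_0$ be the point masses at $t_0$ and $t_{i^*}$. These give means at least $\tau$ and less than $\tau'$, respectively. As in Corollary~\ref{cor:poplb}, Lemma~\ref{lem:labels} shows that $M'$ satisfies the hypothesis of Theorem~\ref{thm:main} with $\gamma=1/5$. Hence $R\ge1/(200L)$.

Here $w$ is the indicator of $t_{i^*}\le s<t_0$. Each such pair $\{s,s+1\}$ lies in one of the sets $\{t_{i+1},\dots,t_i\}$, and that set has at most $u\Delta_{K_{i+1}}+3$ elements. By \eqref{eq:middle} and Lemma~\ref{lem:H},
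\[
R\le24\cdot80\sum_{i<i^*}\frac{(u\Delta_{K_{i+1}}+3)^2}{K_i}=O\Big(u^2H(k)^2+\frac1k\Big).
\]
If $C$ is large enough, it follows that $u^2H(k)^2\ge c'/L$ for an absolute constant $c'>0$ that does not depend on $C$. Since $H(k)^2\le1/k\le1/(CL)$, a large $C$ also forces $u>32$. This rules out $G=\max\{1,\lfloor n/16\rfloor\}$. So $G=\lfloor L/(2\eps)\rfloor\ge L/(4\eps)$, and $n=Gu\ge\sqrt{c'L}/(4\eps H(k))$.
\end{proof}

\section{One Algorithm for All Promises}

Let $0<\eps\le1$ and $0<\delta\le e^{-3}$. The algorithm takes a cutoff $\tau_0$, and uses $B=C_1\sqrt L/\eps$ for a large absolute constant $C_1$.

Let $\psi(z)=(e+|z|)\log^2(e+|z|)$, and note that $\int_{\mathbb R}dz/\psi(z)=2$. For $u\in[0,1]$, define $\theta(u)\in[-\infty,\infty]$ and $\varphi(u)\in[0,1]$ by
\[
u=\frac12\int_{-\infty}^{\theta(u)}\frac{dz}{\psi(z)},\qquad \varphi(u)=\frac{1}{1+e^{-\theta(u)}} .
\]
In particular $\varphi(0)=0$ and $\varphi(1)=1$. On a dataset $x$, the algorithm does the following.
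\begin{enumerate}
\item Compute $y^j=n(\bar x^j-\tau_0)_+$ for each $j$, and set $y^{(\ell)}=0$ for $\ell>d$.
\item Compute the scores
\[
F^j(y)=\sum_{\ell>\kappa}\frac{(y^j-y^{(\ell)})_+^2}{\ell^2},\qquad \Phi^j(y)=\min\{1,\ F^j(y)/B^2\}.
\]
\item Output independent bits, the $j$-th of which has mean $\varphi(\Phi^j(y))$.
\end{enumerate}
All the scores can be computed with one sort and three suffix sums.

\begin{thm}\label{thm:alg}
This algorithm is $(\eps,\delta)$-differentially private. With probability $1$, its $j$-th output is $0$ if $\bar x^j\le\tau_0$, and is $1$ if $F^j(y)\ge B^2$.
\end{thm}

The accuracy statement is immediate from the definitions. Privacy follows from the next two lemmas.

\subsection{Sensitivity via Hardy's Inequality}

We use the dual form of Hardy's inequality \cite[Chapter~IX]{HLP52}: for every nonnegative sequence $(h_\ell)$,
\begin{equation}\label{eq:hardy}
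\sum_{r\ge1}\Big(\sum_{\ell\ge r}\frac{h_\ell}{\ell}\Big)^2\le4\sum_{\ell\ge1}h_\ell^2 .
\end{equation}

\begin{lem}\label{lem:sens}
If $y,y'\in[0,\infty)^d$ and $\|y-y'\|_\infty\le1$, then
\[
\|\Phi(y)-\Phi(y')\|_2\le\frac8B,\qquad \|\Phi(y)-\Phi(y')\|_\infty\le\frac4{B\sqrt\kappa} .
\]
\end{lem}
\begin{proof}
Move from one vector to the other along a segment in unit time. Each entry and each order statistic is $1$-Lipschitz in time, and $\Phi$ is Lipschitz along the segment. So it suffices to bound the time derivative $\dot\Phi$ at almost every point, which we again call $y$.

If $F^j(y)>B^2$, then $\dot\Phi^j=0$. Call the other coordinates \emph{active}. We may assume there is one, and we let $t$ be the largest value of an active coordinate. Put $h_\ell=(t-y^{(\ell)})_+/\ell$ for $\ell>\kappa$ and $h_\ell=0$ otherwise. Then $\sum_\ell h_\ell^2\le B^2$.

Rank the coordinates in decreasing order, breaking ties arbitrarily. If $j$ is active and has rank $r$, then $y^j\le t$, and $(y^j-y^{(\ell)})_+=0$ for $\ell\le r$. Therefore
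\[
|\dot\Phi^j|\le\frac4{B^2}\sum_{\ell>\kappa}\frac{(y^j-y^{(\ell)})_+}{\ell^2}\le\frac4{B^2}\sum_{\ell\ge r}\frac{h_\ell}{\ell} .
\]
The ranks are distinct, so \eqref{eq:hardy} gives $\|\dot\Phi\|_2\le8/B$. Cauchy--Schwarz and $\sum_{\ell>\kappa}\ell^{-2}\le1/\kappa$ give $\|\dot\Phi\|_\infty\le4/(B\sqrt\kappa)$.
\end{proof}

\subsection{Rounding}

\begin{lem}\label{lem:round}
There is an absolute constant $c>0$ such that the following holds. Let $u,u'\in[0,1]^d$ satisfy
\[
\|u-u'\|_2\le\frac{c\eps}{\sqrt L},\qquad \|u-u'\|_\infty\le\frac{c\eps}{L\log^2L} .
\]
Let $Q$ and $Q'$ be the product distributions on $\zo^d$ with means $\varphi(u^j)$ and $\varphi(u'^j)$. Then $Q(S)\le e^\eps Q'(S)+\delta$ for every $S$.
\end{lem}
\begin{proof}
Write $v^j=|u^j-u'^j|$. Call $j$ \emph{extreme} if $|\theta(u^j)|$ and $|\theta(u'^j)|$ both exceed $4L$, and \emph{moderate} otherwise. Factor $Q=Q_{\rm e}\times Q_{\rm m}$ and $Q'=Q'_{\rm e}\times Q'_{\rm m}$ accordingly. The constants in $O(\cdot)$ below do not depend on $c$.

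\emph{Extreme coordinates.} The two values of $\theta$ have the same sign, since otherwise $v^j\ge1-1/\log(e+4L)>1/2$. Thus $|\theta|>4L$ everywhere between $u^j$ and $u'^j$. There the curve $u\mapsto(\sqrt{\varphi(u)},\sqrt{1-\varphi(u)})$ has speed
\[
\psi(\theta)\sqrt{\varphi(1-\varphi)}\le\psi(\theta)e^{-|\theta|/2}=O(e^{-|\theta|/4})=O(\delta).
\]
So the two Bernoulli distributions have Hellinger distance $O(\delta v^j)$. Squared Hellinger distance is subadditive over products. Hence the total variation distance between $Q_{\rm e}$ and $Q'_{\rm e}$ is $O(\delta\|v\|_2)$, which is at most $\delta/2$ for small $c$.

\emph{Moderate coordinates.} Let $\lambda=4L/\eps$. Fix a moderate $j$, and abbreviate $v=v^j$, $\theta=\theta(u^j)$, $\theta'=\theta(u'^j)$ and $m=e+|\theta|$. We claim that
\begin{equation}\label{eq:step}
m\le8L\quad\Longrightarrow\quad|\theta-\theta'|\le6\psi(\theta)v\le\frac m{2\lambda} .
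\end{equation}
The second inequality holds for small $c$, by the bound on $v$ and because $\psi(\theta)\le m\log^2(8L)$. For the first, note that $\psi(z)\le3\psi(\theta)$ whenever $|z-\theta|\le m/2$. So moving $\theta$ by $6\psi(\theta)v$ in either direction moves $u$ by at least $v$.

The same claim holds with $\theta$ and $\theta'$ exchanged. One of $e+|\theta|$ and $e+|\theta'|$ is at most $e+4L\le5L$, so both are at most $8L$. Thus the conclusion of \eqref{eq:step} holds for every moderate coordinate.

Let $A(z)=\log(1+e^z)$, which satisfies $A''(z)\le e^{-|z|}$, and let $\eta=\theta-\theta'$. For the $j$-th marginals $Q_j$ and $Q_j'$,
\begin{align*}
\log\E_{Q_j}\big[(Q_j/Q'_j)^\lambda\big]
&=A(\theta+\lambda\eta)-A(\theta)+\lambda\big(A(\theta-\eta)-A(\theta)\big)\\
&\le\lambda^2\eta^2\max_{|z-\theta|\le m/2}A''(z)\\
&\le36\lambda^2v^2\,\psi(\theta)^2e^{(e-|\theta|)/2}=O(\lambda^2v^2).
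\end{align*}
The first inequality is Taylor's theorem, in which the linear terms cancel. Summing over moderate coordinates gives $O(c^2L)$, which is at most $L$ for small $c$. By Markov's inequality, the ratio $Q_{\rm m}/Q'_{\rm m}$ exceeds $e^\eps$ with $Q_{\rm m}$-probability at most $e^{L-\lambda\eps}=\delta^3\le\delta/2$. Altogether,
\[
Q(S)\le(Q'_{\rm e}\times Q_{\rm m})(S)+\delta/2\le e^\eps Q'(S)+\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Changing one row changes $y$ by at most $1$ in $\ell_\infty$. Since $\sqrt\kappa\ge\sqrt L\log^2L$, Lemma~\ref{lem:sens} supplies the hypotheses of Lemma~\ref{lem:round} once $C_1\ge8/c$.
\end{proof}

\subsection{Putting it Together}

\begin{cor}\label{cor:ub}
Let $0<\eps\le1$ and $0<\delta\le e^{-3}$. For every promise the following hold, with an absolute constant $C$.
\begin{enumerate}
\item If $\tau_0=\tau'$ and $n\ge C\Lambda/(\eps H(k))$, the algorithm solves the empirical problem with no errors.
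\item Let $0<\rho\le1/3$. If $\tau_0=\tau-\alpha/2$ and $n\ge C\big(n_0(\eps/\Lambda)+\log(1/\rho)/\alpha^2\big)$, then for every distribution whose mean satisfies the promise, each coordinate has false positive probability at most $\rho$ and false negative probability at most $1/16$.
\end{enumerate}
\end{cor}
\begin{proof}
For the first part, suppose $\bar x^j\ge\tau$. The promise gives $y^j-y^{(\ell)}\ge n\Delta_\ell$ for all $\ell>k$, including $\ell>d$. By Lemma~\ref{lem:H},
\[
F^j(y)\ge n^2H(\lceil\kappa/k\rceil k)^2\ge\frac{n^2H(k)^2}{\lceil\kappa/k\rceil}\ge B^2 .
\]
Now apply Theorem~\ref{thm:alg}.

For the second part, a false positive requires $\bar X^j>\tau_0$ although $p^j\le\tau'$. By Hoeffding's inequality this has probability at most $e^{-n\alpha^2/2}\le\rho$.

To bound false negatives, write $n_1=n_0(\eps/\Lambda)$ and $K=K(n_1)$, so that
\begin{equation}\label{eq:K}
e^{-n_1\Delta_\ell^2}\le K/\ell\qquad(\ell\le d).
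\end{equation}
We may assume $n\ge32\max\{n_1,1/\alpha^2\}$. Number the coordinates in decreasing order of $p$. Call $\ell$ \emph{bad} if $\ell\le K$ or $\bar X^\ell>\tau-\Delta_\ell/2$. For $\ell>K\ge k$, Hoeffding's inequality and \eqref{eq:K} bound the probability of this by $e^{-n\Delta_\ell^2/2}\le(K/\ell)^2$. The expected number of bad coordinates is thus at most $2K$. With probability at least $31/32$ there are at most $64K$ of them.

A coordinate whose empirical mean exceeds $\tau-\Delta_\ell/2$ is bad or has index less than $\ell$. So on this event,
\[
y^{(\ell+64K)}\le n(\alpha-\Delta_\ell)/2\qquad\text{for all }\ell\ge1 .
\]

Now fix $j$ with $p^j\ge\tau$. With probability at least $1-e^{-4}\ge31/32$, we have $\bar X^j\ge\tau-\sqrt{2/n}$. Let $b=64\lceil\kappa/k\rceil$ and consider any $\ell>bK$. If $\ell\le d$, then \eqref{eq:K} gives $n_1\Delta_\ell^2\ge1$. If $\ell>d$, then $\Delta_\ell=\alpha$. In either case $\sqrt{2/n}\le\Delta_\ell/4$. When both events hold, it follows that $y^j-y^{(\ell+64K)}\ge n\Delta_\ell/4$. Also $\kappa<\ell+64K\le2\ell$. Using Lemma~\ref{lem:H} and the definition of $n_1$,
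\[
F^j(y)\ge\frac{n^2H(bK)^2}{64}\ge\frac{n^2H(K)^2}{64b}\ge\frac{n^2\Lambda^2}{64b\,\eps^2n_1^2}=\Big(\frac n{64n_1}\Big)^2\frac L{\eps^2}\ge B^2
\]
for $C\ge64C_1$. So the $j$-th output is $1$ with probability at least $15/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Combine Corollaries~\ref{cor:poplb}, \ref{cor:emplb} and~\ref{cor:ub}. In the empirical part $k\ge\kappa$, so $\Lambda=\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The promise has $\Delta_\ell=\Delta$ for $k<\ell\le d$. Hence $K(n)=\max\{k,\lceil de^{-n\Delta^2}\rceil\}$, and for $k\le K\le d$,
\[
\max\Big\{\frac{\Delta^2}{2K},\frac{\alpha^2}{2d}\Big\}\le H(K)^2\le\frac{\Delta^2}K+\frac{\alpha^2}d .
\]
We show that, for every $\eps\le1$, the quantity $n_0(\eps)$ is within a constant factor of the minimum in the theorem.

The condition $\eps nH(K(n))\ge1$ holds if $n\ge\sqrt{2d}/(\eps\alpha)$. It also holds if $n\ge\sqrt{2k}/(\eps\Delta)+(\log d)/\Delta^2$, because then $K(n)=k$. This bounds $n_0(\eps)$ from above.

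Conversely, let $n=n_0(\eps)$, and suppose $n<\sqrt d/(2\eps)$. The upper bound on $H$ then forces $\eps^2n^2\Delta^2\ge K(n)/2$. In particular $\Delta>0$ and $n\ge\sqrt{k/2}/(\eps\Delta)$. Moreover,
\[
e^{2n\Delta^2}\ge n\Delta^2e^{n\Delta^2}\ge\frac d{2\eps^2n}\ge\sqrt d ,
\]
so $n\ge(\log d)/(4\Delta^2)$.

The theorem now follows from Corollary~\ref{cor:poplb} and from Corollary~\ref{cor:ub} with $\rho=k/(16d)$. The additional term $\log(1/\rho)/\alpha^2=O(1+\log d)$ is at most a constant times either entry of the minimum.
\end{proof}

\end{document}
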